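# The Minimax First-Order Regret of Long-Horizon Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tabular reinforcement learning with bounded total reward, regret can be made independent of the horizon $H$. With linear function approximation, existing "horizon-free" bounds multiply $\sqrt K$ by powers of $\log H$, where $K$ is the number of episodes. We show that the true cost of the horizon is additive. Consider $d$-dimensional linear MDPs whose episodes last at most $H$ steps in expectation, a class that includes discounted problems. We prove that the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{V_1^\star K,\ d\sqrt{V_1^\star K}+d^2\log H\Big\}\Big),$$
where $V_1^\star$ is the optimal value and only logarithms of $d$ and $K$ are hidden. For episodes of exactly $H$ steps we obtain $\widetilde O(d^3\sqrt{V_1^\star K}+d^6+d^2\log H)$, and the last term is again unimprovable. The main tool is a confidence ellipsoid for Bellman backups whose radius does not depend on the length of the trajectories.

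## 1 Introduction

One of the basic questions in reinforcement learning (RL) is whether planning far ahead makes learning harder. To separate this from the scale of the rewards, Jiang and Agarwal (2018) normalize the total reward of an episode to $[0,1]$ and ask how the cost of learning grows with the horizon $H$. For time-homogeneous tabular MDPs it does not grow at all (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026).

A second question is how regret depends on the reward actually available. A *first-order* bound replaces $\sqrt K$ by $\sqrt{V_1^\star K}$. Wagenmaker et al. (2022) proved the first such bound for linear MDPs, and left the optimal dependence on the horizon open.

**Long Horizons Beyond Tabular RL.** For time-homogeneous linear MDPs, the best published horizon-free bound is $(d^{5.5}\sqrt K+d^{6.5})\,\mathrm{polylog}(d,K,H)$ (Zhang et al., 2024). The horizon enters such analyses three times: through a cover of the value functions, through the self-normalized confidence radius, and through the elliptic potential. All three factors multiply $\sqrt K$.

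**Contributions and Techniques.** We determine the joint dependence of the regret on $d$, $K$, $H$ and $V_1^\star$. Throughout, tildes hide no function of $H$.

**Theorem (Informal).** *If episodes last at most $H$ steps in expectation, the minimax regret of linear MDPs is $\widetilde\Theta(\min\{V_1^\star K,\ d\sqrt{V_1^\star K}+d^2\log H\})$. If they last exactly $H$ steps, the same lower bound holds, and $\widetilde O(d^3\sqrt{V_1^\star K}+d^6+d^2\log H)$ is attainable.*

In the first case, a linear MDP is thus as hard as a linear bandit plus an additive $d^2\log H$, with no further burn-in. In the second case, the dependence on $K$, $V_1^\star$ and $H$ is optimal, as is the coefficient of $\log H$, but we do not match the powers of $d$ in the other two terms. Our results are statistical: the algorithms are not computationally efficient.

The upper bounds rest on the following estimation result.

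**Proposition (Informal).** *From adaptively collected trajectories of any length, one can maintain an ellipsoid that contains the backup errors of all surviving value functions. If the values along the trajectories are at most $\theta$, the widths $Z_i\le1$ of the trajectories satisfy $\sum_i\min\{Z_i,Z_i^2/\theta\}\le\widetilde O(d)\times(\text{decrease in log-volume})$.*

This removes the first two appearances of $\log H$. The third is real, since the log-volume may fall by $d\log H$. We make it additive by showing that only a regret-sized number of episodes can be responsible for that fall.

## 2 Related Work

**Horizon-Free Tabular RL.** Wang et al. (2020) obtained polylogarithmic dependence on $H$. Li et al. (2021) removed $H$ entirely, and Zhang et al. (2022) did so with polynomial dependence on the numbers of states and actions. Zhou et al. (2026) reached $\widetilde O(\sqrt{SAK}+S^8A^3)$. Our fixed-horizon algorithm uses their device of reserving the end of the episode for exploration, and Lemma C.1(b) is a linear analogue of their comparison between nearby horizons.

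**RL with Function Approximation.** For time-inhomogeneous linear MDPs (Jin et al., 2020), He et al. (2023) and Agarwal et al. (2023) attain the optimal leading term, which is polynomial in $H$. In the time-homogeneous case, Zhou and Gu (2022) obtain $d\sqrt K+d^2$ for linear *mixture* MDPs, which have only $d$ unknown parameters. Chen et al. (2022) obtain a leading term $d^{3.5}\sqrt K$ for linear stochastic shortest paths with unit optimal cost, where policies need not terminate. Zhang et al. (2024) treat fixed-horizon linear MDPs with unknown linear rewards. These three bounds all hide powers of $\log H$ or of the episode length.

**First-Order Regret.** Following tabular work of Zanette and Brunskill (2019), Wagenmaker et al. (2022) proved $\sqrt{d^3H^3V_1^\star K}+d^{3.5}H^3$ up to logarithms, for per-step rewards in $[0,1]$. Zhao et al. (2026) obtain $d\sqrt{H^2V_1^\star K}+d^5H^4$ efficiently. Both allow time-varying kernels.

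**Techniques We Build On.** We use optimism over a version space, as in Jiang et al. (2017) and Zhang et al. (2024). Testing direction by direction with clipped weights comes from VOFUL (Zhang et al., 2021). Our volume accounting resembles ellipsoid methods for contextual pricing (Cohen et al., 2020). Bounding a policy's lack of coverage by its regret is familiar from contextual bandits (Agarwal et al., 2014). The explore-or-exploit switch is due to Kearns and Singh (2002). The van Trees inequality is a standard route to logarithmic regret lower bounds (e.g., Broder and Rusmevichientong, 2012).

## 3 Preliminaries

**Notation.** Let $\iota=\log(2dK)$. The symbol $\lesssim$ hides absolute constants, and tildes hide powers of $\iota$. We write $\|u\|_A^2=u^\top Au$, $x_t=(s_t,a_t)$ and $\phi_t=\phi(x_t)$. The history up to and including $a_t$ is $\mathcal F_t$.

### 3.1 Markov Decision Processes

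The sets $\mathcal S$ and $\mathcal A$ are finite, and their sizes play no role. As in Wagenmaker et al. (2022), the reward $r\ge0$ is known and may be nonlinear. The kernel $P$ is unknown and time-homogeneous. We consider two protocols.

- **Terminating.** Each $P(\cdot|x)$ has mass at most one. With the remaining probability the episode moves to an end state, at which all functions vanish. From every state and under every policy, the expected length is at most $H$. Discounting is the case where every row has mass $1-1/H$.
- **Fixed horizon.** Each row has mass one, and episodes have $H$ steps.

Policies may depend on the history. Let $V^\pi(s)$ be the expected total reward from $s$, and let $V^\star=\sup_\pi V^\pi$. We assume $V^\star(s)\le1$ for all $s$. Episodes start at a fixed state $s_1$. With $V_1^\star=V^\star(s_1)$, the regret is
$$\mathcal R_K=\sum_{k=1}^K\big(V_1^\star-V^{\pi_k}(s_1)\big).$$

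### 3.2 Linear Function Approximation

**Definition 3.1 (Linear MDP).** There are known features with $\|\phi(x)\|_2\le1$ and unknown vectors $\mu(s')\in\mathbb R^d$ such that $P(s'|x)=\langle\phi(x),\mu(s')\rangle$ and $\|\sum_{s'}|\mu(s')|\|_2\le\sqrt d$.

Thus $Pf(x)=\langle\phi(x),\mu f\rangle$, where $\mu f=\sum_{s'}\mu(s')f(s')$. Let $\mathcal P$ be the set of all models $M$, with parameters $\mu_M$, that satisfy the assumptions of this section. Every value function we use belongs to
$$\mathscr F=\Big\{s\mapsto \mathrm{clip}_{[0,2]}\max_a\big(\zeta r(s,a)+|\langle\phi(s,a),u\rangle|+\langle\phi(s,a),w\rangle\big):\ \zeta\in[0,1],\ \|u\|_2,\|w\|_2\le4\sqrt d\Big\}.$$
For $\delta\le1$, this class has a sup-norm $\delta$-cover of log-size $O(d\log(2d/\delta))$.

## 4 Minimax First-Order Regret in Linear MDPs

**Summary of Key Objects.** A *claim* is a pair $(f,w)$ with $f\in\mathscr F$ and $\|w\|_2\le2\sqrt d$. It asserts that $\mu f=w$. Its *residual* is $e=w-\mu f$, and it is *true* if $e=0$. With $A_\circ=I/(16d)$, every residual satisfies $\|e\|_{A_\circ}\le1$.

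A *tracker* (Section 5) receives pieces of trajectories. It rejects some claims, and maintains a matrix $A$ such that the remaining ones satisfy $\|e\|_A^2\le2$.

In the terminating protocol, for $M\in\mathcal P$ and $u\in\mathbb R^d$, let $U_{M,u}$ be the least nonnegative solution of
$$U(s)=\max_a\min\big\{2,\ r(s,a)+|\langle\phi(s,a),u\rangle|+MU(s,a)\big\}.\tag{4.1}$$
It is the limit of value iteration from zero, so $U_{P,u}\ge V^\star$. Let $\theta_j=2^j/K$ for $0\le j\le J=\lceil\log_2 2K\rceil$, and let $n_B=1+K(J+2)$.

> **Algorithm 1: Tracking Ellipsoids with Scale Switching (TESS)**
>
> Set $\mathcal M_1=\mathcal P$ and $B_0=A_\circ$. Start a *global* tracker with scale $2$ and input $A_\circ$. For $k=1,\dots,K$:
>
> 1. Let $B_k$ be $B_{k-1}$ plus the current matrices of all trackers.
> 2. If $k$ is a power of two, begin a new *phase*. Set $k_0=k$, and replace the *local* trackers by new ones, one for each scale $\theta_j$, with input $B_k/n_B$.
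> 3. A *hypothesis* is a pair $(M,u)$ with $M\in\mathcal M_k$ and $\|u\|_{B_k}\le1$. It submits the claim $(U_{M,u},\mu_MU_{M,u})$ to every tracker. Let $\bar U_k$ be the pointwise maximum of the functions $U_{M,u}$.
> 4. The *level* of step $t$ is the least $j$ with $\max_{i\le t}\bar U_k(s_i)\le\theta_j$. At $t=1$, and whenever the level rises, adopt a hypothesis attaining $\bar U_k(s_t)$. Play the maximizing action in (4.1) for the adopted hypothesis.
> 5. The episode *exits* at the first $t$ with $\sum_{i\le t}\|\phi_i\|_{B_{k_0}^{-1}}\ge d^{3/2}$. From then on, the hypothesis is not changed.
> 6. Give the level-$j$ steps before the exit to local tracker $j$, and the remaining steps to the global tracker. Form $\mathcal M_{k+1}$ by deleting every model that has a rejected claim.

If a maximum is not attained, we use a $K^{-2}$-approximate maximizer. This affects only the constants below, and we suppress it.

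**Algorithm Description.** The bonus $|\langle\phi,u\rangle|$ rewards exploring a single direction, which keeps the dimension of the value class at $O(d)$. The envelope $\bar U_k$ dominates every value function that can be used later, so the level bounds their scale on the current data. Local trackers see only trajectories of polynomially bounded size, and they never pay for $H$.

### 4.1 Formal Regret Guarantees

**Theorem 1 (Main Regret Bound).** *In the terminating protocol, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R_K\lesssim \iota^{5/2}d\sqrt{V_1^\star K}+\iota^5d^2+\iota^2d^2\log H.$$

**Theorem 2 (Fixed Horizon).** *In the fixed-horizon protocol, the algorithm of Appendix C satisfies*
$$\mathbb E\,\mathcal R_K\lesssim \iota^4d^3\sqrt{V_1^\star K}+\iota^8d^6+\iota\, d^2\log H.$$

Neither algorithm needs to know $V_1^\star$.

**Theorem 3 (Lower Bound).** *Let $d\ge5$ and $H\ge4$ be integers, and let $2/K\le v\le1$. In either protocol, for every algorithm there is a linear MDP with $V_1^\star\le v$ on which*
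$$\mathbb E\,\mathcal R_K\gtrsim\min\big\{vK,\ d\sqrt{vK}+d^2\log(1+H/d^2)\big\}.$$
*The MDP has at most four states, and its total reward never exceeds one.*

Regret never exceeds $vK$. Also, $d^2\le d\sqrt{vK}$ whenever $d\sqrt{vK}\le vK$. Hence Theorems 1 and 3 agree up to powers of $\iota$ throughout this range.

**Comparison to Wagenmaker et al. (2022).** If per-step rewards lie in $[0,1]$, we divide them by $H$. Theorems 1 and 2 then have leading terms $d\sqrt{HV_1^\star K}$ and $d^3\sqrt{HV_1^\star K}$. Their leading term is $\sqrt{d^3H^3V_1^\star K}$, and it also covers time-varying kernels.

## 5 Horizon-Independent Confidence Ellipsoids

### 5.1 The Estimation Setting

**Definition 5.1.** A *segment* is a run $x_1,\dots,x_\tau,s_{\tau+1}$ of consecutive steps in an episode. Whether a step belongs to it must be known before that step's transition. A tracker of *scale* $\theta\in[1/K,16]$ receives at most one segment per episode. Before segment $i$, it is given a set $\mathcal Q_i\subseteq\mathcal Q_{i-1}$ of claims that have not been rejected. Every $(f,w)\in\mathcal Q_i$ must surely satisfy
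$$\max_{t\le\tau}f(s_t)\le\theta,\qquad\sum_{t\le\tau}\big(\langle\phi_t,w\rangle-f(s_t)\big)_+\le\theta.\tag{5.1}$$

Condition (5.1) says that if the claim were true, $f(s_t)$ would nearly be a supermartingale of size $\theta$. Its total variance would then be $O(\theta)$, however long the segment.

### 5.2 The Tracker

Let $\rho(y)=\min\{y,y^2/\theta\}$ and $\mathrm{sign}(0)=1$. For a large absolute constant $C_1$, set
$$\kappa=\tfrac1{512},\quad\eta=\tfrac1{8\sqrt dK},\quad p_0=(\eta/6)^d,\quad D=C_1d\iota,\quad\beta=100D/\kappa.$$

> **Algorithm 2: Tracker with scale $\theta$ and input $B\succ0$**
>
> Set $A=A^0=(B+A_\circ)/3$ and open a *window*. For each segment $i$:
>
> 1. **Truncate.** Let $N_{i,t}(u)=\sum_{j\le t}|\langle\phi_j,u\rangle|$. Drop all steps after the first $t$ with $\max_{\|u\|_A\le1}N_{i,t}(u)\ge1$. Let $N_i$ be the last remaining $N_{i,t}$.
> 2. **Test.** Let $c_{i,t}(u)=\kappa\,\mathrm{sign}\langle\phi_t,u\rangle\min\{1,N_{i,t}(u)/\theta\}$. Summing over the segments of the window, let
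> $$S(u)=\sum_i\rho(N_i(u)),\qquad T(u;f,w)=\sum_{i,t}c_{i,t}(u)\big(\langle\phi_t,w\rangle-f(s_{t+1})\big).$$
> A direction $u$ *objects* to $(f,w)$ if $T(u;f,w)>\frac\kappa8S(u)+D$. Let $\nu$ be the uniform distribution on $\{\|u\|_{A^0}\le2\}$. Reject the claim if the objecting directions have $\nu$-measure above $p_0/3$.
> 3. **Update.** Let $z_i=\sum_t\pm\phi_t$, with signs maximizing $\|z_i\|_{A^{-1}}$, and let $Z_i=\min\{1,\|z_i\|_{A^{-1}}\}$. If $z_i\neq0$, add $\rho(Z_i)z_iz_i^\top/(\beta\|z_i\|^2_{A^{-1}})$ to $A$.
> 4. **Reset.** If $\det A\ge9^d\det A^0$, set both $A$ and $A^0$ to $(A+A_\circ)/3$ and open a new window.

Let $A_i$ be the matrix before segment $i$. By duality, the *width* $Z_i$ satisfies
$$Z_i=\min\Big\{1,\max_{\|u\|_{A_i}\le1}\sum_t|\langle\phi_t,u\rangle|\Big\},$$
whether the sum runs over the truncated segment or the whole one.

**Theorem 4.** *Let $\Lambda$ be the sum of $\|\phi_t\|_{B^{-1}}$ over all steps given to the tracker.*

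*(a) Always, $\sum_i\rho(Z_i)\lesssim d^2\iota\log(2+K\Lambda)$.*

*(b) With probability at least $1-(2dK)^{-6}$, the following holds. No true claim is rejected. Moreover, if $\|e\|_B^2\le2$ on $\mathcal Q_1$, then $\|e\|^2_{A_i}\le2$ on $\mathcal Q_i$ for every $i$.*

The proof is in Appendix A. We use part (a) through the elementary inequality
$$Z\le\lambda\theta+\rho(Z)/\lambda\qquad(0<\lambda\le1).\tag{5.2}$$

## 6 Regret Bound Proof Sketch

**Removing $H$ from the Radius.** Two functions at distance $\delta$ can differ by $\delta H$ when summed over an episode. If both are nearly supermartingales, however, their difference has total variance proportional to $\delta$. Chaining then lets us use a cover at resolution $1/\mathrm{poly}(d,K)$. Within a window the ellipsoid shrinks by a factor of only $e^{O(d)}$, so testing its directions costs another $\widetilde O(d)$.

**From Widths to First-Order Regret.** The regret of an episode is at most a constant times the expected total width of its segments. Switching hypotheses only raises the optimistic value. So level $j$ is reached with probability about $V_1^\star/\theta_j$, and the local trackers contribute $\widetilde O(d\sqrt{V_1^\star K}+d^2)$.

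**Making $\log H$ Additive.** A policy that often exits collects a large bonus in a random direction. Its exit probability is therefore bounded by its suboptimality plus the excess optimism at the start of the phase. If $R$ denotes the optimistic regret, only $\widetilde O(R)$ episodes exit in expectation. Up to powers of $\iota$,
$$R\lesssim d\sqrt{V_1^\star K}+\sqrt{R\cdot d^2\log 2H}+d^2\log 2H,$$
and solving for $R$ gives Theorem 1.

**Fixed Horizons.** Here the value functions change with time, and we use separate trackers on $\widetilde O(d)$ blocks of steps. To avoid paying $\log H$ in each block, a single discounted explorer takes over at states from which the ellipsoid may shrink. A monotonicity argument shows that the other trackers need only $O(d)$ restarts.

## 7 Conclusion

In terminating linear MDPs, a long horizon costs an additive $\widetilde\Theta(d^2\log H)$ on top of the first-order linear bandit rate. The horizon-dependent term is the same for fixed horizons. We have not shown that $d\sqrt{V_1^\star K}+d^2\log H$ is attainable for fixed horizons, nor that either rate is attainable in polynomial time. Both questions are left open.

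## Appendix A: Technical Results

### A.1 Concentration Along a Segment

In this subsection we condition on the history at the start of a segment. Let $\xi_t(f)=f(s_{t+1})-Pf(x_t)$ and $\Delta_t(f)=(Pf(x_t)-f(s_t))_+$. Weights $c_t$ are $\mathcal F_t$-measurable, and sums run over $t\le\tau$.

**Lemma A.1.** *If $0\le f\le2$, and $|c_t|\le1/16$ is nondecreasing in $t$, then*
$$\mathbb E\exp\Big(\sum_tc_t\xi_t(f)-16c_\tau^2\Big[\max_{t\le\tau}f(s_t)+\sum_t\Delta_t(f)\Big]\Big)\le1.$$

*Proof.* Let $\psi(y)=y-y^2/4$. On $[0,2]$ it is increasing and 1-Lipschitz, and $0\le\psi(y)\le\min\{y,1\}$. Let $\sigma_t^2$ be the conditional variance of $\xi_t(f)$, and let $\psi_t=\psi(f(s_t))$.

The variable $Y_t=c_t\xi_t(f)+16c_t^2\xi_t(\psi\circ f)$ is conditionally centered and at most $1$. Its conditional variance is at most $4c_t^2\sigma_t^2$. Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\sum_t(Y_t-4c_t^2\sigma_t^2)$ is a supermartingale.

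Now $P(\psi\circ f)(x_t)=\psi(Pf(x_t))-\sigma_t^2/4$. Hence
$$Y_t-4c_t^2\sigma_t^2=c_t\xi_t(f)-16c_t^2\big(\psi(Pf(x_t))-\psi_{t+1}\big)\ge c_t\xi_t(f)-16c_t^2\big(\psi_t-\psi_{t+1}+\Delta_t(f)\big).$$
Summation by parts gives $\sum_tc_t^2(\psi_t-\psi_{t+1})\le c_\tau^2\max_{t\le\tau}\psi_t$. Fatou's lemma completes the proof. ∎

**Lemma A.2.** *There is an absolute constant $C$ with the following property. Let $\mathscr G\subseteq\mathscr F$ have sup-norm diameter at most $\delta_0=(2dK)^{-C}$. Suppose that surely $\sum_t\Delta_t(f)\le D_0:=32\sqrt d$ for all $f\in\mathscr G$, and that $|c_t|\le1$. Then $\Omega=\sup_{f,f'\in\mathscr G}|\sum_tc_t\xi_t(f-f')|$ satisfies $\mathbb Ee^\Omega\le2^{1/K}$.*

*Proof.* For $f\in\mathscr G$ and any $t_0$, telescoping gives
$$\mathbb E\Big[\sum_{t\ge t_0}|f(s_t)-Pf(x_t)|\ \Big|\ \mathcal F_{t_0}\Big]\le2+2D_0\le3D_0.$$
Let $g=f-f'$ with $\|g\|_\infty\le\delta\le2$, and let $\sigma_t^2$ be the conditional variance of $\xi_t(g)$. Then
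$$\sigma_t^2\le P(g^2)(x_t)-g(s_t)^2+2\delta|g(s_t)-Pg(x_t)|.$$
Therefore $\mathbb E[\sum_{t\ge t_0}\sigma_t^2\mid\mathcal F_{t_0}]\le\delta^2+12D_0\delta\le13D_0\delta=:V$.

Let $Q=\sum_t\sigma_t^2$. We have $Q^m\le m!\sum_{t_1\le\dots\le t_m}\prod_i\sigma^2_{t_i}$, so successive conditioning gives $\mathbb EQ^m\le m!\,V^m$. Thus $\mathbb Ee^{Q/(2V)}\le2$. For $L=\sum_tc_t\xi_t(g)$ and $|\lambda|=1/(4\sqrt V)$, the increments of $2\lambda L$ are at most $1$, and so
$$\mathbb Ee^{\lambda L}\le\big(\mathbb Ee^{2\lambda L-4\lambda^2Q}\big)^{1/2}\big(\mathbb Ee^{4\lambda^2Q}\big)^{1/2}\le\sqrt2.$$
Hence $L$ has sub-exponential Orlicz norm $O(\sqrt{D_0\delta})$.

The maximum of $m$ such variables has norm $O(\sqrt{D_0\delta}\log 2m)$. The process is continuous in $f$, because $\tau<\infty$ almost surely. Chaining along nets of $\mathscr G$ of radii $2^{-j}\delta_0$ therefore bounds the norm of $\Omega$ by a constant times
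$$\sum_{j\ge0}\sqrt{D_02^{-j}\delta_0}\;d\log(2^{j+1}d/\delta_0).$$
For large $C$ the norm is at most $1/K$, that is, $\mathbb Ee^{K\Omega}\le2$. Jensen's inequality finishes the proof. ∎

### A.2 Proof of Theorem 4

**Part (a).** An update raises $\log\det A$ by $\log(1+\rho(Z_i)/\beta)\ge\rho(Z_i)/(2\beta)$. A reset lowers it by at most $d\log3$, which is at most half the gain of the window just closed. So $\sum_i\rho(Z_i)\le4\beta\log(\det A/\det A_1)$, where $A$ is the final matrix.

An update adds at most $Kz_iz_i^\top$, since $\theta\ge1/K$. A reset preserves any bound $A\preceq cA_1$ with $c\ge2$, since $A_\circ\preceq3A_1$. As $A_1\succeq B/3$, we obtain $A\preceq(2+3K\Lambda^2)A_1$. This proves (a).

**Part (b): concentration.** We always have $A_i\succeq A_\circ/3$, so $\|\phi\|_{A_i^{-1}}\le7\sqrt d$. Truncation then ensures
$$N_i(y)\le8\sqrt d\,\|y\|_{A_i}\quad\text{for all }y.\tag{A.1}$$

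Condition on the start of a window and fix $u$. Call a claim in $\mathcal Q_i$ *admissible at $i$* if it is true, or if both $\|e-u\|_{A_i}\le\eta$ and $\|e\|_{A_i}\le2$. This is determined before segment $i$. By (5.1) and (A.1), an admissible claim has
$$\sum_t\Delta_t(f)\le\theta+N_i(e)\le\min\{2\theta+N_i(u),\ D_0\}.$$
With weights $\pm c_{i,t}(u)$, the term subtracted in Lemma A.1 is thus at most
$$16\kappa^2\min\{1,N_i(u)/\theta\}^2\,(3\theta+N_i(u))\le64\kappa^2\rho(N_i(u))=\tfrac\kappa8\rho(N_i(u)).$$

Partition $\mathscr F$ into $e^{O(d\iota)}$ cells of diameter at most $\delta_0$, and fix a cell. Let $\mathscr G_i$ be the functions in it that belong to claims admissible at $i$. Choose $f_i\in\mathscr G_i$ before segment $i$, and skip the segment if $\mathscr G_i$ is empty.

By Lemma A.1 and Ville's inequality, except with probability $2e^{-D/2}$,
$$\Big|\sum_{i,t}c_{i,t}(u)\xi_t(f_i)\Big|\le\tfrac\kappa8S(u)+D/2$$
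after every segment of the window. By Lemma A.2, the oscillations $\Omega_i$ over $\mathscr G_i$ satisfy $\mathbb E\exp\sum_i\Omega_i\le2$. So $\sum_i\Omega_i\le D/2$, except with probability $2e^{-D/2}$.

Call $u$ *good* if, after every segment of the window, each claim that has been admissible throughout the window satisfies
$$\Big|\sum_{i,t}c_{i,t}(u)\xi_t(f)\Big|\le\tfrac\kappa8S(u)+D.\tag{A.2}$$
By a union bound over cells, $u$ is bad with probability at most $4e^{O(d\iota)-D/2}$. For large $C_1$ this is at most $(2dK)^{-7}p_0/3$. Apply Fubini's theorem, Markov's inequality and a union bound over at most $K$ windows. With the stated probability, the bad directions have $\nu$-measure at most $p_0/3$ in every window. Assume this from now on.

**Part (b): validity.** We have
$$T(u;f,w)=\sum_{i,t}c_{i,t}(u)\big(\langle\phi_t,e\rangle-\xi_t(f)\big).$$
By (A.2), only bad directions object to a true claim, so it is not rejected.

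We show by induction that surviving claims satisfy $\|e\|_{A^0}\le1$ and $\|e\|_A^2\le2$. The initialization and the resets respect these bounds, because $\|e\|_{A_\circ}\le1$.

Suppose $(f,w)\in\mathcal Q_m$ passes the test after segment $m$. We have $A^0\preceq A_m$ and $\det A_m<9^d\det A^0$. So the set $\{u:\|u-e\|_{A_m}\le\eta\}$ lies in the support of $\nu$ and has measure at least $p_0$. It therefore contains a good $u$ that does not object. The matrices increase within the window, so the claim has been admissible for this $u$ throughout. Hence
$$\sum_{i,t}c_{i,t}(u)\langle\phi_t,e\rangle\le\tfrac\kappa4S(u)+2D.$$
On the other hand, $N_i(u-e)\le1/K$ by (A.1), and
$$\sum_tc_{i,t}(u)\langle\phi_t,u\rangle\ge\kappa\int_0^{N_i(u)}\min\{1,y/\theta\}\,dy\ge\tfrac\kappa2\rho(N_i(u)).$$
These give $S(u)\le12D/\kappa$. Since $\rho(y+y')\le4\rho(y)+4\rho(y')$, we get $S(e)\le4S(u)+4\le\beta/2$.

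Finally, $|\langle z_i,e\rangle|\le\min\{N_i(e),2\|z_i\|_{A_i^{-1}}\}$. So update $i$ adds to $\|e\|_A^2$ at most
$$\frac{\langle z_i,e\rangle^2}{\beta}\min\Big\{\frac1{\|z_i\|_{A_i^{-1}}},\frac1\theta\Big\}\le\frac{2\rho(N_i(e))}\beta.$$
After update $m$, therefore, $\|e\|_A^2\le1+2S(e)/\beta\le2$. ∎

### A.3 Two Lemmas on Trajectories

**Lemma A.3.** *Let $X_t\in[0,2]$ and $r_t,\varepsilon_t\ge0$ be adapted and vanish after the episode ends. Suppose $X_t\le r_t+\varepsilon_t+\mathbb E[X_{t+1}|\mathcal F_t]$. Then for every stopping time $\sigma$, with $X_\infty=0$,*
$$\mathbb EX_\sigma\le\mathbb E\sum_tr_t+3\,\mathbb E\min\Big\{1,\sum_t\varepsilon_t\Big\}.$$

*Proof.* Let $\sigma'$ be the first $t\ge\sigma$ with $\sum_{i=\sigma}^t\varepsilon_i>1$. Optional stopping gives $\mathbb EX_\sigma\le\mathbb E\sum_{\sigma\le t<\sigma'}(r_t+\varepsilon_t)+2\Pr(\sigma'<\infty)$, which implies the claim. ∎

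**Lemma A.4.** *Let $B\succ0$, $\gamma\in(0,1]$ and $\mathrm{gap}(x)\ge0$. Suppose that for each $\|u\|_B\le1$ there is $Y_u:\mathcal S\to[0,1]$ with*
$$Y_u(s)\ge\min\{1,|\langle\phi(s,a),u\rangle|+\gamma PY_u(s,a)\}-\mathrm{gap}(s,a)\quad\text{for all }s,a.$$
*Then for every starting state $s$, every policy and every $m$ (including $m=\infty$ if $\gamma=1$),*
$$\frac{\gamma^m}4\Pr\Big(\sum_{t\le m+1}\|\phi_t\|_{B^{-1}}\ge d^{3/2}\Big)\le\sup_uY_u(s)+\mathbb E\sum_t\mathrm{gap}(x_t).$$

*Proof.* Let $y_t=\min\{1,|\langle\phi_t,u\rangle|\}$. For $y,q\in[0,1]$ we have $\min\{1,y+q\}\ge y+(1-y)q$. Unrolling the hypothesis gives
$$Y_u(s)+\mathbb E\sum_t\mathrm{gap}(x_t)\ge\gamma^m\,\mathbb E\Big[1-\prod_{t\le m+1}(1-y_t)\Big]\ge\frac{\gamma^m}2\Pr\Big(\sum_{t\le m+1}|\langle\phi_t,u\rangle|\ge1\Big).$$
Take $u=B^{-1/2}\omega/\sqrt d$ with $\omega$ uniform on $\{\pm1\}^d$. On the event in the lemma, some coordinate $i$ has $\sum_t|(B^{-1/2}\phi_t)_i|\ge\sqrt d$. Of two sign vectors that differ only in coordinate $i$, at least one then gives $\sum_t|\langle\phi_t,u\rangle|\ge1$. Averaging over $\omega$ proves the lemma. ∎

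## Appendix B: Regret Analysis for Theorem 1

**The good event.** By (4.1), every hypothesis has $MU_{M,u}(s,a)\le U_{M,u}(s)$. At level $j$ it also has $U_{M,u}(s_t)\le\theta_j$. So (5.1) holds for all trackers.

Let $\mathcal E_k$ be the event that, up to the start of episode $k$, the model $P$ has survived and every tracker has maintained $\|e\|_A^2\le2$ on its claims. The matrix $B_k$ is a sum of at most $n_B$ such matrices, so new trackers receive valid inputs. By Theorem 4(b) and induction, $\Pr(\mathcal E_K^c)\lesssim1/K$.

Let $\varepsilon_{k,t}=|\langle\phi_t,u\rangle|+|\langle\phi_t,e\rangle|$, where $u$ and $e$ belong to the hypothesis in use. Let $\bar v_k=\bar U_k(s_1)$. From here on, sums over episodes, segments and exits include only episodes in which $\mathcal E_k$ holds. Define
$$E=\mathbb E\sum_k\min\Big\{1,\sum_t\varepsilon_{k,t}\Big\},\qquad R=\mathbb E\sum_k\big(\bar v_k-V^{\pi_k}(s_1)\big).$$
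On $\mathcal E_k$ we have $\bar v_k\ge V_1^\star$. Hence $\mathbb E\mathcal R_K\le R+O(1)$.

**Decomposing the regret.** Let $X_t$ be the value at $s_t$ of the hypothesis in use. Switching can only increase it, so (4.1) gives $X_t\le r(x_t)+\varepsilon_{k,t}+\mathbb E[X_{t+1}|\mathcal F_t]$. Lemma A.3 with $\sigma=1$ yields $R\le3E$.

Next let $\sigma$ be the time at which a hypothesis is adopted at level $j\ge1$. Then $X_\sigma>\theta_j/2$ whenever $\sigma<\infty$. Applying Lemma A.3 for each $j$ gives
$$\mathbb E\sum_{\text{local segments}}(\text{scale of the segment})\le1+2J(V_1^\star K+3E).\tag{B.1}$$

**Counting exits.** Let $\mathrm{gap}=V^\star-r-PV^\star\ge0$. Then $\mathbb E_\pi\sum_t\mathrm{gap}(x_t)=V_1^\star-V^\pi(s_1)$. Subtract $V^\star(s)\le1$ from (4.1). This shows that $Y_u=\min\{1,U_{P,u}-V^\star\}$ satisfies the hypothesis of Lemma A.4 with $\gamma=1$ and $B=B_{k_0}$. On $\mathcal E_k$, the conditional probability that episode $k$ exits is therefore at most
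$$4(\bar v_{k_0}-V_1^\star)+4\big(V_1^\star-V^{\pi_k}(s_1)\big).$$
The set of hypotheses shrinks, so $\bar v_k$ is nonincreasing. Thus $k_0(\bar v_{k_0}-V_1^\star)\le\sum_{k\le k_0}(\bar v_k-V_1^\star)$. A phase has at most $k_0$ episodes, so it has at most $8R$ exits in expectation. Hence
$$\mathbb E[\#\text{exits}]\le24(1+\log_2K)\,E.\tag{B.2}$$

**Finishing the proof.** On each segment the hypothesis is fixed. It satisfies $\|u\|_A\le1$ and $\|e\|_A\le2$, where $A\preceq B_k$ is the matrix of that segment's tracker. So $\min\{1,\sum_t\varepsilon_{k,t}\}$ is at most three times the total width of the episode's segments.

There are $O(\iota^2)$ local trackers, each with $\Lambda\le K\sqrt{n_B}\,d^{3/2}$. By Theorem 4(a), their sums $\sum\rho(Z)$ total $O(d^2\iota^4)$.

The global tracker has $\mathbb E\Lambda\le4\sqrt d\,KH$. By Jensen's inequality, its expected sum is $O(d^2\iota\log(2dKH))$.

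Apply (5.2) with parameter $\lambda$ to local segments and $\lambda'$ to global ones. By (B.1) and (B.2),
$$E\lesssim\lambda\iota\,(1+V_1^\star K+E)+\frac{d^2\iota^4}\lambda+\lambda'\iota E+\frac{d^2\iota\log(2dKH)}{\lambda'}.$$
Take $\lambda'=c/\iota$ and $\lambda=\min\{c/\iota,\ d\iota^{3/2}/\sqrt{V_1^\star K}\}$, with $c$ small enough to absorb the terms in $E$. This proves Theorem 1. ∎

## Appendix C: Fixed Horizons

### C.1 Planning

For a model $M$, write $\mathcal Tf=\max_a(r+Mf)$. Let $\epsilon=1/K$ and $g=d\log(1+2K)$. Part (a) of the next lemma is in the spirit of the total-variation lemma of Zhang et al. (2024).

**Lemma C.1.**

*(a) If $1\ge F_1\ge F_2\ge\dots\ge0$ are linear functions of $\phi(x)$, then $\sum_i\|F_i-F_{i+1}\|_\infty\le d$.*

*(b) If $0\le G_0\le\dots\le G_n\le2$ and $G_{m+1}=\mathcal TG_m$, then $G_{m+1}-G_m\le\frac gm(G_{m+1}+\epsilon)$ for $1\le m<n$.*

*Proof.* Work in the span of the features. In a finite spanning set, a basis of maximal volume expresses every element with coefficients in $[-1,1]$, by Cramer's rule (Awerbuch and Kleinberg, 2004). So a linear function that is nonnegative on the set is at most the sum of its values on this basis. Applying this to $F_i-F_{i+1}$ and telescoping proves (a).

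For (b), let $q_m=MG_m+\epsilon$ and $\chi_m=\min_xq_{m-1}(x)/q_m(x)\le1$. Since $r\ge0$,
$$G_m+\epsilon\ge\chi_m(G_{m+1}+\epsilon).\tag{C.1}$$
Applying $M$ to (C.1) shows that $\chi_{m+1}\ge\chi_m$.

Let $\mathrm{Vol}_m$ be the maximal volume of a basis from $\{\phi(x)/q_m(x)\}$, attained at pairs $x^i$. Put $y_i=1-q_{m-1}(x^i)/q_m(x^i)$. The function $q_m-q_{m-1}$ is linear and nonnegative, so $1-\chi_m\le\sum_iy_i$. Therefore
$$\mathrm{Vol}_{m-1}\ge\mathrm{Vol}_m\prod_i(1-y_i)^{-1}\ge\mathrm{Vol}_m\,e^{1-\chi_m}.$$
Also $\mathrm{Vol}_0/\mathrm{Vol}_m\le(1+2K)^d$. By monotonicity of $\chi_m$, we get $m(1-\chi_m)\le g$. Now use (C.1). ∎

For a large constant $C_2$, let $\ell=\lfloor H/(C_2dK\iota^2)\rfloor$. We define functions $U_h=U_h^M$ for $h\le\bar H+1$, with $G_m=\mathcal T^mG_0$.

- **Long case ($\ell\ge2$).** Let $\gamma=1-1/\ell$, $\bar H=H-6\ell$ and $n=\bar H-\lceil\ell\log2K\rceil$. Let $G_0$ be the optimal $\gamma$-discounted value of $M$. Put $U_h=G_{n+1-h}$ for $h\le n+1$, and $U_h=\gamma^{h-n-1}G_0$ afterwards.
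- **Short case (otherwise).** Reset $\ell=1$, and put $n=\bar H=H$, $G_0=0$ and $U_h=G_{n+1-h}$.

In both cases $H/\ell\lesssim dK\iota^2$. Let $\alpha_h=\min\{1/\ell,\ g/(n-h)_+\}$.

**Lemma C.2.**

*(i) All $U_h$ lie in $\mathscr F$, and $U_{\bar H+1}\le\epsilon$. For $h\le\bar H$, we have $U_h=\max_a(\zeta_hr+MU_{h+1})$ with $\zeta_h\in[0,1]$.*

*(ii) $U_1^P\ge V^\star-\epsilon$.*

*(iii) $0\le U_h-U_{h+1}\le\min\{U_h/\ell,\ \alpha_h(U_h+\epsilon)\}$.*

*Proof.* The short case follows directly from Lemma C.1(b). Consider the long case.

The first $H$ steps yield expected reward at most $1$. So $\|G_0\|_\infty\le1+\gamma^H\|G_0\|_\infty$, and hence $\|G_0\|_\infty\le2$. Likewise $G_m\le1+2\gamma^{H-m}\le2$ for $m\le n$. Part (i) now follows from the Bellman equations and the choice of $n$.

For (ii), Lemma C.1(b) gives $G_n\ge\mathcal T^n0\ge\mathcal T^H0-2g(H-n)/n$. The last term is at most $\epsilon$ when $C_2$ is large.

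For (iii), the inequalities $\gamma G_{m+1}\le G_m\le G_{m+1}$ hold at $m=0$. They persist because $\mathcal T$ is monotone and $\gamma\mathcal Tf\le\mathcal T(\gamma f)$. Combine them with Lemma C.1(b). For $h>n$, use $U_{h+1}=\gamma U_h$. ∎

The sequence $\alpha_h$ is nondecreasing, takes $O(\iota)$ dyadic magnitudes, and has sum $O(d\iota^2)$. So $\{1,\dots,\bar H\}$ splits into $O(d\iota^2)$ intervals, called *blocks*, such that each block $I$ is a singleton or satisfies $|I|\max_{h\in I}\alpha_h\le1/2$. By (iii),
$$U_h+\epsilon\le2(U_t+\epsilon)\quad\text{and}\quad|I|\alpha_h\le1\qquad\text{for }h,t\in I.\tag{C.2}$$

### C.2 The Algorithm

Start with $\mathcal M_1=\mathcal P$. Each model $M\in\mathcal M_k$ makes the claims $(U^M_{h+1},\mu_MU^M_{h+1})$ for $h\le\bar H$. In the long case it also makes the claims $(W,\mu_MW)$, where $\|u\|_{B_k}\le1$ and $W=W_{M,u}$ solves
$$W(s)=\max_a\min\{2,\ |\langle\phi(s,a),u\rangle|+\gamma MW(s,a)\}.$$

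A global tracker with scale $16$ and input $A_\circ$ handles all claims. Let $B_0=A_\circ$, and let $B_k$ be $B_{k-1}$ plus its current matrix.

Episodes are grouped into *epochs*. When an epoch starts, at episode $k_0$, we create a local tracker for each block $I$ and level $j$. It has scale $4\theta_j$ and input $B_{k_0}/(K+1)$, and it handles the claims with $h\in I$.

At step $t\le\bar H$, define the level as in Algorithm 1, using $\max_{i\le t}\max_{M\in\mathcal M_k}U_i^M(s_i)$. At $t=1$, and whenever the level rises, adopt a model maximizing $U_t^M(s_t)$. Propose its maximizing action from Lemma C.2(i). Then apply the first rule that fits.

1. **Takeover (long case only).** If some $W_{M,u}(s_t)>1/64$, follow the greedy policy of that function for $6\ell$ steps. Give these steps to the global tracker and abandon the episode.
2. **Overflow.** Let $m_\star=\lceil4(H/\ell+1)+8\log K\rceil$. If $\sum_{i\le t}\|\phi_i\|_{B_{k_0}^{-1}}>5d^{3/2}(m_\star+1)$, abandon the episode and end the epoch.
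3. Otherwise, play the action and assign the step to the tracker of its block and level.

All remaining actions are arbitrary. After the episode, delete the models with a rejected claim.

### C.3 Proof of Theorem 2

**The good event.** Every claim satisfies $\langle\phi(s,a),w\rangle-f(s)\le2/\ell$. So (5.1) holds for the global tracker.

Consider a segment in block $I$ at level $j$, and let $h\in I$. By (C.2) and Lemma C.2,
$$U_{h+1}(s_t)\le4\theta_j,\qquad MU_{h+1}(x_t)-U_{h+1}(s_t)\le4\theta_j\alpha_h.$$
So (5.1) holds for the local trackers too. Define $\mathcal E_k$ as in Appendix B. Again $\Pr(\mathcal E_K^c)\lesssim1/K$, and we count only episodes in which $\mathcal E_k$ holds.

**Counting takeovers.** During a takeover, apply Lemma A.3 to $X_i=\gamma^iW(s_{t+i})$, with errors $|\langle\phi,u\rangle|+|\langle\phi,e\rangle|$. Treat the final value as a reward; it is at most $2\gamma^{6\ell}\le1/128$. Conditionally on the start of the takeover, its width satisfies $1/64\le9\,\mathbb EZ+1/128$. Hence $\mathbb E\rho(Z)\gtrsim1$, and Theorem 4(a) gives
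$$\mathbb E[\#\text{takeovers}]\lesssim d^2\iota\log(2dKH).$$

**Counting overflows.** Each step has $\|\phi\|_{B_k^{-1}}\le4\sqrt d$, so the short case never overflows. In the long case, define
$$F_k(x)=\sup_\pi\Pr\Big(\sum_{t=2}^{\ell+1}\|\phi_t\|_{B_k^{-1}}\ge d^{3/2}\ \Big|\ x_1=x\Big).$$
This is $P$ applied to a function of the next state, so it is linear in $\phi(x)$. It is nonincreasing in $k$. By Lemma C.1(a), at most $4d$ epochs end in an episode with $\|F_{k_0}-F_k\|_\infty>1/4$.

Suppose instead that $\|F_{k_0}-F_k\|_\infty\le1/4$. Apply Lemma A.4 with $Y_u=\min\{1,W_{P,u}\}$, $\mathrm{gap}=0$ and $m=\ell$, noting that $\gamma^\ell\ge1/4$. At any state that triggers no takeover, it gives $F_k(s,a)\le1/4$. Hence $F_{k_0}(s,a)\le1/2$ there.

Cut the steps after the first into consecutive stretches. A stretch ends when its sum of $\|\phi_t\|_{B_{k_0}^{-1}}$ reaches $d^{3/2}$, or after $\ell$ steps. Each contributes at most $5d^{3/2}$, so an overflow requires more than $m_\star$ stretches. Given the past, each stretch fails to reach $d^{3/2}$ with probability at least $1/2$. Yet at most $H/\ell+1\le m_\star/4$ stretches can fail to do so. By Azuma's inequality, an overflow has probability at most $e^{-m_\star/8}\le1/K$.

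Thus the expected number of epochs is at most $4d+2$.

**Finishing the proof.** Let $X_t=U_t^M(s_t)$ for the model in use. Let $\varepsilon_t=|\langle\phi_t,e_t\rangle|$, where $e_t$ is the residual of its claim for step $t$. At a takeover or overflow, set $\varepsilon_t=2$ and set $X=0$ afterwards. Treat $X_{\bar H+1}\le\epsilon$ as a final reward.

Define $E$ as in Appendix B. Lemmas A.3 and C.2 give $\mathbb E\mathcal R_K\le3E+O(1)$. As in (B.1), the expected total scale of the segments in any one block is $O(\iota(1+V_1^\star K+E))$.

The residual now varies within a segment. Khintchine's inequality, with $u=A^{-1/2}\omega/\sqrt d$, gives
$$\sum_t|\langle\phi_t,e_t\rangle|\le\sqrt2\sum_t\|\phi_t\|_{A^{-1}}\le2\sqrt d\max_{\|u\|_A\le1}\sum_t|\langle\phi_t,u\rangle|.$$
By the overflow rule, every local tracker has $\Lambda\le\mathrm{poly}(d,K)$, and hence $\sum\rho(Z)\lesssim d^2\iota^2$. Each epoch has $O(d\iota^3)$ local trackers. So (5.2) gives
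$$E\lesssim d^2\iota\log(2dKH)+d^{3/2}\iota^3\Big(\lambda(1+V_1^\star K+E)+\frac{d^3\iota^2}\lambda\Big).$$
Taking $\lambda=\min\{c/(d^{3/2}\iota^3),\ d^{3/2}\iota/\sqrt{V_1^\star K}\}$ with $c$ small proves Theorem 2. ∎

## Appendix D: Proof of the Lower Bound

Both constructions have a start state, a goal and an absorbing sink. The goal pays reward $1$ and moves to the sink, and all other rewards are zero. The goal and the sink share one one-hot feature. For the terminating protocol, we multiply the kernel by $1-1/H$.

### D.1 The Bandit Term

We use the following result of Zhou et al. (2021), restated as Lemma C.9 of Zhou and Gu (2022).

*Let $0<\delta\le1/3$, $K\ge p^2/(2\delta)$ and $\Delta=\sqrt{\delta/K}/(4\sqrt2)$. Consider bandits with actions $a\in\{\pm1\}^p$ and Bernoulli rewards of mean $\delta+\langle\omega,a\rangle$. For every algorithm, some $\omega\in\{\pm\Delta\}^p$ gives expected regret at least $p\sqrt{K\delta}/(8\sqrt2)$.*

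Take $\delta=v/3$ and $p=\min\{d-2,\lfloor\sqrt{2vK/3}\rfloor\}$. From the start, action $a$ leads to the goal with probability $\delta+\langle\omega,a\rangle$, and otherwise to the sink.

This is linear in the features $(1/\sqrt2,\ a/\sqrt{2p})$. Since $p\Delta\le\delta/4$, we have $V_1^\star\le v$, and the squared masses of the measures sum to at most $3+8p^2\Delta^2\le d$. A bandit algorithm can simulate termination, which scales the regret by at least $3/4$. So the minimax regret is
$$\gtrsim\min\{vK,d\sqrt{vK}\}\ge\min\{vK,d^2\}.\tag{D.1}$$

### D.2 The Horizon Term

**The instance.** Let $p=d-4$ and $\omega\in[-p^{-1/2},p^{-1/2}]^p$. The actions form a finite $H^{-1/2}$-net of this cube. The start leads to a *work* state with probability $v$, and otherwise to the sink. Playing $a$ at the work state is a *try*, with three outcomes:

- success (move to the goal), with probability $1/H$;
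- failure (move to the sink), with probability $q_\omega(a)=(\|a-\omega\|_2^2+1/H)/32$;
- otherwise, stay at the work state.

Give the start its own one-hot feature, and give a try the features $(1/\sqrt2,\ \|a\|_2^2/2,\ a/2)$. Let $\varsigma=\mathbf 1_{\rm sink}-\mathbf 1_{\rm work}$. The matching measures are $\sqrt2$ times the transition law for $a=0$, then $\varsigma/16$, and then $-\omega_i\varsigma/8$ for $i\le p$. All squared masses sum to at most $5\le d$.

Clearly $V_1^\star\le v$. Repeating the action nearest to $\omega$ gives
$$V_1^\star\ge v\,\tfrac{H-2}H\,(1-\tfrac2H)^H(1-\tfrac1H)^H\ge c_0v,\qquad c_0=\tfrac1{128}.$$

**Low regret implies few failures.** Suppose that $vK\ge1$, and that an algorithm has expected regret at most $c_0vK/2$ for every $\omega$. Its total reward $Y$ has $\mathbb EY\ge c_0vK/2$, and is dominated by a $\mathrm{Binomial}(K,v)$ variable. Hence
$$\Pr(Y\ge1)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{c_0^2}8=:2c_1.$$
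Let $T=\lfloor c_1H\rfloor$. One of the first $T$ tries succeeds with probability at most $c_1$. So a run of $K$ episodes makes at least $T$ tries with probability at least $c_1$.

Concatenate independent runs. The expected number of runs needed to reach $T$ tries is at most $1/c_1$. Each run has at most $vK$ failures in expectation. By Wald's identity, for every $\omega$,
$$\mathbb E[\text{failures among the first }T\text{ tries}]\le vK/c_1.\tag{D.2}$$
Here we record the outcome of a try even if the episode terminates at that step.

**Failures are unavoidable.** Draw $\omega$ with density proportional to $\prod_i\cos^2(\pi\sqrt p\,\omega_i/2)$. The Fisher information of this prior has trace $\pi^2p^2$. Since $\|\nabla_\omega q\|_2^2\le q/8$, the Fisher information of one try has trace
$$\|\nabla_\omega q\|_2^2\Big(\frac1q+\frac1{1-1/H-q}\Big)\le1.$$
The van Trees inequality (Gill and Levit, 1995) states that every estimator has mean squared error at least $p^2$ divided by the sum of the prior's trace and the expected trace of the data. The action $a_t$ of try $t$ depends only on $t-1$ outcomes and independent randomness. Therefore
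$$\mathbb E\|a_t-\omega\|_2^2\ge\frac{p^2}{\pi^2p^2+t-1}.$$
Sum $\mathbb E\,q_\omega(a_t)$ over $t\le T$ and compare with (D.2). This gives
$$vK\ge m_0:=\frac{c_1p^2}{32}\log\Big(1+\frac T{\pi^2p^2}\Big).$$

So the minimax regret is at least $c_0vK/2$ whenever $1\le vK<m_0$. It is nondecreasing in $K$, so it is $\gtrsim\min\{vK,m_0\}$ when $m_0\ge4$. When $m_0<4$, the same follows from (D.1). Finally, $d^2\log(1+H/d^2)\lesssim d^2+m_0$. Combining this with (D.1) proves Theorem 3. ∎
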